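\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cov}{\operatorname{cov}}

\title{Identification and Efficient Estimation of Average Treatment Effects from Fused Instrumental Variable Data without Propensity Score Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an instrumental variable study in which the outcome is recorded in one sample and the treatment in another. Sun and Miao identified the average treatment effect in this design by assuming that the two populations have the same treatment propensity score, and that the effect of the instrument on treatment is uncorrelated with the effect of treatment on the outcome. We weaken both conditions. Only the instrument--treatment odds ratio within unmeasured strata has to be shared. The strata may differ between the populations and may modify the treatment effect freely, and the treatment sample may be selected on treatment at unknown rates. With $r_1$ and $r_0$ strata in the two populations, any $2r_0r_1+1$ instrument levels with distinct propensity scores identify the effect, and this count is exact if either population has a single stratum. For all $r_0$ and $r_1$, $2(r_0+r_1)$ levels in general position suffice, while $2(r_0+r_1)-2$ do not. In the simplest case three levels give a closed formula and two levels give sharp bounds. We derive the efficiency bound, construct an estimator that attains it, and extend identification to non-binary treatments.
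\end{abstract}

\section{Introduction}

An instrumental variable $Z$ allows one to learn about the effect of a treatment $D$ on an outcome $Y$ despite an unmeasured confounder $U$. Given baseline covariates $X$, it must predict the treatment, be independent of $U$, and act on the outcome only through the treatment (Angrist et al., 1996). These properties alone do not identify the average treatment effect. Wang and Tchetgen Tchetgen (2018) obtained identification by limiting effect modification by $U$. Cui and Tchetgen Tchetgen (2021) weakened their condition to an orthogonality condition, which says that the effect of $Z$ on $D$ and the effect of $D$ on $Y$ are uncorrelated given $X$.

Often the population of interest supplies only $(Y,Z,X)$, and $(D,Z,X)$ must come from an auxiliary source (Angrist and Krueger, 1992; Inoue and Solon, 2010). Sun and Miao (2022) gave a nonparametric treatment of this design for binary $Z$ and $D$. They identified the average treatment effect and found its efficiency bound, assuming orthogonality and equality of $\pr(D=1\mid Z,X)$ in the two populations. The equality generally fails if treatment is more accessible in one population, or if $U$ is distributed differently. It also fails if the auxiliary study oversamples treated units, as a case-control study of the exposure does. Zhao et al.\ (2019) studied this difficulty. When the exposure equation is not additive and its noise distribution differs between the samples, their results identify the sign of the effect but not its size.

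In this paper we identify the size. We allow each population its own unmeasured strata, require orthogonality only within strata, and transport only an odds ratio. The resulting model strictly contains that of Sun and Miao. The cost is a richer instrument, and Theorem~\ref{thm:id} gives upper and lower bounds on the number of levels needed. Theorems~\ref{thm:eff} and \ref{thm:est} give the efficiency bound and an efficient estimator, for discrete or continuous instruments. Theorem~\ref{thm:gen} covers general treatments. Sun and Miao left general $Z$ and $D$ for future work.

\section{Model}

Let $D$ be binary, and let $Z$ and $X$ take values in Euclidean spaces. Write $R=1$ for the primary population, $R=0$ for the auxiliary population, and $E_1$ for expectation given $R=1$. The potential outcomes $Y_0,Y_1$ are integrable and $Y=Y_D$. The target is
\[
\Delta=E_1(Y_1-Y_0)=E_1\{H(X)\},\qquad H(x)=E_1(Y_1-Y_0\mid X=x).
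\]

\begin{assumption}[Sampling]\label{a:samp}
We observe $n$ independent copies of $O=(R,RY,(1-R)D,Z,X)$, with law $F$, and $q=\pr(R=1)\in(0,1)$.
\end{assumption}

Let $\lambda(\cdot\mid x)$ be the law of $Z$ given $X=x$ and $R=1$, and put
\[
\mu(z,x)=E_1(Y\mid z,x),\qquad p(z,x)=\pr(D=1\mid z,x,R=0),\qquad \pi(z,x)=\pr(R=1\mid z,x).
\]

\subsection{Primary population}

The first two conditions are the usual ones.

\begin{assumption}[Instrument independence]\label{a:ind}
$Z\indep U\mid X,R=1$.
\end{assumption}

\begin{assumption}[Exclusion and latent ignorability]\label{a:ex}
$Y\indep Z\mid D,X,U,R=1$, and $Y_d\indep D\mid X,U,R=1$ for $d=0,1$.
\end{assumption}

Hence $E_1(Y\mid D,Z,X,U)=h_0(X,U)+h_1(X,U)D$, where $h_0=E_1(Y_0\mid X,U)$ and $h_1=E_1(Y_1-Y_0\mid X,U)$. Let $g(z,x,u)=\pr(D=1\mid z,x,u,R=1)$. We suppose that some function $C$ of $(X,U)$, with values in $\{1,\dots,r_1\}$, satisfies the next two conditions. We call its levels \emph{strata}. They are unmeasured, and some may be empty.

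\begin{assumption}[Orthogonality within strata]\label{a:orth}
$\cov\{g(z,X,U),h_1(X,U)\mid X,C,R=1\}$ does not depend on $z$.
\end{assumption}

\begin{assumption}[Common odds ratio]\label{a:or}
For unknown functions $w(z,x)\in[0,\infty]$ and $t_c(x)\in(0,\infty)$,
\[
\pr(D=1\mid Z,X,C=c,R=1)=\frac{w(Z,X)}{w(Z,X)+t_c(X)},
\]
where the ratio equals one if $w=\infty$.
\end{assumption}

For $r_1=1$, Assumption~\ref{a:or} is no restriction, and Assumption~\ref{a:orth} with binary $Z$ is the orthogonality condition of Sun and Miao. For $r_1>1$, the strata may differ arbitrarily both in treatment uptake and in treatment effect, so orthogonality given $X$ alone generally fails. The confounder $U$ itself need not be discrete.

\subsection{Auxiliary population}

\begin{assumption}[Overlap]\label{a:ov}
$\pi(Z,X)<1$ almost surely.
\end{assumption}

\begin{assumption}[Odds ratio equality]\label{a:aux}
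The auxiliary population is selected from a parent population with unmeasured strata $C^*\in\{1,\dots,r_0\}$. In the parent population $Z\indep C^*\mid X$, and
\[
\pr(D=1\mid Z,X,C^*=c)=\frac{w(Z,X)}{w(Z,X)+u_c(X)}
\]
for unknown $u_c(x)\in(0,\infty)$. A unit is selected with probability $f_1(D,C^*,X)f_2(Z,X)$, where $f_1$ and $f_2$ are unknown and positive.
\end{assumption}

The populations share only the function $w$, which fixes the within-stratum odds ratios between $D$ and $Z$. For $r_0=r_1=1$, Assumptions~\ref{a:or} and \ref{a:aux} say that
\[
\operatorname{logit}\pr(D=1\mid Z,X,R=1)=\operatorname{logit}p(Z,X)+\text{an arbitrary function of }X.
\]
Propensity score equality is the case in which that function is zero. The assumptions of Sun and Miao therefore imply Assumptions~\ref{a:samp}--\ref{a:aux} for every $r_0,r_1\ge1$.

\subsection{Nonparametric identification}

Consider functions on $[0,\infty]$ of the form
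\begin{equation}\label{eq:MT}
M(w)=\omega+\sum_{c=1}^{r_1}\frac{\nu_c\,w}{w+t_c},\qquad T(w)=\frac{P(w)}{Q(w)}.
\end{equation}
Here $\omega,\nu_c\in\mathbb R$ and $t_c>0$, and $P,Q$ are real monic polynomials of degree $r_0$ with
\[
P(0)=0,\qquad Q(1)=2P(1),\qquad Q>0\text{ on }[0,\infty),\qquad T'>0\text{ on }(0,\infty).
\]
Then $T$ maps $[0,\infty]$ bijectively onto $[0,1]$. Let $\mathcal C$ be the class of all curves $\Psi=M\circ T^{-1}$. They are continuous on $[0,1]$ and analytic on $(0,1)$.

The equality constraints leave $2r_0-2$ free coefficients in $(P,Q)$. Together with $(\omega,\nu,t)$, these form a parameter $\beta$ of dimension
\[
k=2(r_0+r_1)-1.
\]
We write $\Psi(\cdot\,;\beta)$ for the curve, and $a$ for the constant vector with $a^T\beta=\sum_c\nu_c$.

\begin{lemma}\label{lem:rep}
Under Assumptions~\ref{a:samp}--\ref{a:aux}, there are curves $\Psi_x=\Psi\{\cdot\,;\beta(x)\}\in\mathcal C$ such that, almost surely given $R=1$,
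\begin{equation}\label{eq:rep}
\mu(Z,X)=\Psi_X\{p(Z,X)\},
\end{equation}
and $H(X)=\Psi_X(1)-\Psi_X(0)=a^T\beta(X)$.
\end{lemma}

Let $\mathcal S(x)$ be the support of $p(Z,x)$ under $\lambda(\cdot\mid x)$. For a discrete instrument, its size is the number of levels with distinct auxiliary propensity scores. By \eqref{eq:rep} and continuity, $F$ determines $\Psi_x$ on $\mathcal S(x)$. We call $\Delta$ identified if it has the same value under all mechanisms that generate $F$ and satisfy Assumptions~\ref{a:samp}--\ref{a:aux} with the given $(r_0,r_1)$.

\begin{theorem}\label{thm:id}
Suppose that Assumptions~\ref{a:samp}--\ref{a:aux} hold.
\begin{enumerate}
\item[(a)] If $\mathcal S(X)$ has at least $2r_0r_1+1$ points almost surely, then $\Psi_X$ is almost surely the only curve in $\mathcal C$ that satisfies \eqref{eq:rep}. Hence $H$ and $\Delta$ are identified, and
\begin{equation}\label{eq:id}
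\Delta=E\Big[\frac Rq\{\Psi_X(1)-\Psi_X(0)\}\Big].
\end{equation}
\item[(b)] For every $\Psi\in\mathcal C$ there is a Lebesgue null set $\mathcal N_\Psi\subset(0,1)^{2(r_0+r_1)}$ with the following property. The conclusions of (a) hold if, almost surely, $\mathcal S(X)$ contains the coordinates of a vector in $(0,1)^{2(r_0+r_1)}\setminus\mathcal N_{\Psi_X}$.
\item[(c)] Let $\mathcal S$ be any nonempty set of at most $2(r_0+r_1)-2$ points of $(0,1)$. There are two mechanisms satisfying the assumptions, with binary $Y$, no covariates and support $\mathcal S$, that have the same $F$ and different $\Delta$.
\end{enumerate}
If $\min(r_0,r_1)=1$, then $2(r_0+r_1)-2=2r_0r_1$, so the count in (a) cannot be lowered.
\end{theorem}

Part (a) has no exceptional parameter values. It covers null effects and coinciding strata, and it does not require propensity scores near zero or one. When $r_0=1$ there are explicit formulas.

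\begin{proposition}\label{prop:form}
Suppose that Assumptions~\ref{a:samp}--\ref{a:aux} hold with $r_0=1$. Let $p_1,\dots,p_K$ be distinct points of $\mathcal S(x)$, and put $\mu_j=\Psi_x(p_j)$.
\begin{enumerate}
\item[(a)] Let $r_1=1$ and $K=3$, and define the two-sample Wald ratios $H_{ij}=(\mu_i-\mu_j)/(p_i-p_j)$. Either all three vanish and $H(x)=0$, or none vanishes and
\begin{equation}\label{eq:three}
\frac1{H(x)}=\sum_{l=1}^3\frac{p_l(1-p_l)}{(p_i-p_l)(p_l-p_j)}\,\frac1{H_{ij}},\qquad\{i,j,l\}=\{1,2,3\}.
\end{equation}
\item[(b)] Let $r_1$ be arbitrary and $K$ even. Suppose that at these $K$ levels the probabilities in Assumption~\ref{a:or} lie in $[\eta,1-\eta]$, where $\eta>0$. With $w_j=p_j/(1-p_j)$,
\[
\Big|H(x)-2\sum_{j=1}^K\mu_j\prod_{i\ne j}\frac{w_j+w_i}{w_j-w_i}\Big|\le(1-2\eta)^K\,E_1(|h_1|\mid X=x).
\]
\end{enumerate}
\end{proposition}

The weights in \eqref{eq:three} sum to one, so $H(x)$ is a signed harmonic mean of three Wald ratios. Under propensity score equality the three ratios coincide, and we recover the functional of Sun and Miao. The bound in (b) does not involve $r_1$, so it can be used when the number of primary strata is unknown.

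\begin{remark}
Let $r_0=r_1=1$ and $\Delta=1$, with no covariates and primary propensity scores $(1/28,1/10,1/4)$. Suppose that the auxiliary study oversamples treated units ninefold, unknown to the analyst. Then $(p_1,p_2,p_3)=(1/4,1/2,3/4)$ and $(H_{23},H_{13},H_{12})=(3/5,3/7,9/35)$. Every Wald ratio is too small by at least $40\%$. Formula \eqref{eq:three} gives $1/\Delta=-\frac32\cdot\frac53+4\cdot\frac73-\frac32\cdot\frac{35}9=1$.
\end{remark}

By Theorem~\ref{thm:id}(c), a binary instrument does not give point identification in general. It still confines the effect to an explicit interval. We state the result without covariates; with covariates it applies to $H(x)$ at each $x$.

\begin{proposition}\label{prop:bin}
Suppose that Assumptions~\ref{a:samp}--\ref{a:aux} hold with $r_0=r_1=1$, that $Z$ has support $\{0,1\}$ given $R=1$, and that $0<p(0)<p(1)<1$. Let $\psi$ be the auxiliary odds ratio and $\kappa=(\psi-1)/(\psi+1)$. Let $V$ be the total variation distance between the primary laws of $Y$ given $Z=1$ and given $Z=0$. Then
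\[
\Delta=\frac{\mu(1)-\mu(0)}{\delta(s)},\qquad \delta(s)=\frac{1-\{1-\kappa^2s(2-s)\}^{1/2}}{\kappa},
\]
for some positive $s\in[V,1]$. If the range of the potential outcomes is unrestricted, every $s\in(V,1]$ is attained by a mechanism that satisfies the assumptions and generates $F$.
\end{proposition}

\section{Estimation}

\subsection{Regular parameters}

Put $B(w)=\prod_c(w+t_c)$, and define the polynomials $W_M=B^2M'$ and $W_T=Q^2T'$. Their degrees are at most $2r_1-2$ and $2r_0-2$. Call $\beta$ \emph{regular} if
\begin{enumerate}
\item[(i)] $t_1<\dots<t_{r_1}$, and every $\nu_c$ is nonzero;
\item[(ii)] $P$ and $Q$ are coprime, $W_T(0)>0$, and $W_T$ has degree $2r_0-2$;
\item[(iii)] $W_M$ and $W_T$ are coprime.
\end{enumerate}
For $r_0=1$, conditions (ii) and (iii) always hold. The regular parameters form an open subset of $\mathbb R^k$. By the implicit function theorem, $\Psi(v;\beta)$ is smooth in $(v,\beta)$ for $v\in(0,1)$ and regular $\beta$.

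\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item[(a)] At a regular $\beta$, the map that sends $\dot\beta\in\mathbb R^k$ to the function
\[
J(w)=\dot\beta^T\partial_\beta\Psi(v;\beta)\big|_{v=T(w)}
\]
is a linear bijection onto $\{N/(B^2W_T):N\text{ a polynomial of degree at most }k-1\}$. Moreover, $a^T\dot\beta=J(\infty)-J(0)$.
\item[(b)] Distinct regular parameters give distinct curves.
\end{enumerate}
\end{lemma}

Thus any $k$ points of $(0,1)$ identify a regular parameter locally. For inference we assume uniform versions of the identifying conditions. Let $\sigma^2(z,x)=\operatorname{var}(Y\mid z,x,R=1)$.

\begin{assumption}[Regularity]\label{a:reg}
There are a compact set $\mathcal B$ of regular parameters and an $\epsilon>0$ such that, almost surely:
\begin{enumerate}
\item[(i)] $\mathcal B$ contains the ball of radius $\epsilon$ about $\beta(X)$;
\item[(ii)] $|Y|\le1/\epsilon$, $\sigma^2\ge\epsilon$, and $p,\pi\in[\epsilon,1-\epsilon]$;
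\item[(iii)] there are $2r_0r_1+1$ intervals, which may depend on $X$ and are at least $\epsilon$ apart, each containing $p(Z,X)$ with $\lambda(\cdot\mid X)$-probability at least $\epsilon$.
\end{enumerate}
\end{assumption}

Write $\|\cdot\|_x$ for the norm of $L^2\{\lambda(\cdot\mid x)\}$. Let $b(z,x)$ and $\Psi'(z,x)$ denote $\partial_\beta\Psi$ and $\partial_v\Psi$ at $(v,\beta)=(p(z,x),\beta(x))$.

\begin{lemma}\label{lem:stab}
Under Assumption~\ref{a:reg} there is a $c_0>0$, depending only on $\mathcal B$ and $\epsilon$, such that for almost every $x$, all $\beta,\tilde\beta\in\mathcal B$ and all $\dot\beta\in\mathbb R^k$,
\[
\|\Psi(p;\tilde\beta)-\Psi(p;\beta)\|_x\ge c_0|\tilde\beta-\beta|,\qquad\|\dot\beta^Tb\|_x\ge c_0|\dot\beta|.
\]
\end{lemma}

\subsection{Efficiency bound}

Let $\mathcal M$ be the set of laws of $O$ that satisfy \eqref{eq:rep} for some measurable $\beta(\cdot)$ with values in $\mathcal B$. No parametric form in $x$ is imposed. As is customary, $\mathcal M$ omits the inequality constraints implied by the causal model. Define $\rho=\pi/(1-\pi)$ and
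\begin{equation}\label{eq:gamma}
\Omega=\sigma^2+\rho\,\Psi'^2\,p(1-p),\qquad I(x)=\int\frac{bb^T}{\Omega}\,d\lambda(\cdot\mid x),\qquad\gamma=\frac{a^TI^{-1}b}{\Omega}.
\end{equation}
By Lemma~\ref{lem:stab}, $I^{-1}$ and $\gamma$ are bounded.

\begin{theorem}\label{thm:eff}
Under Assumptions~\ref{a:samp}--\ref{a:reg}, $\Delta$ is pathwise differentiable in $\mathcal M$. Its efficient influence function is $\varphi=(\Gamma-R\Delta)/q$, where
\begin{equation}\label{eq:Gamma}
\Gamma=RH(X)+\gamma\,\{R(Y-\mu)-(1-R)\rho\,\Psi'\,(D-p)\}.
\end{equation}
The efficiency bound is
\[
E(\varphi^2)=q^{-1}E_1\big[a^TI(X)^{-1}a+\{H(X)-\Delta\}^2\big].
\]
\end{theorem}

\subsection{Efficient estimation}

We use cross-fitting (Chernozhukov et al., 2018). Split the data at random into two halves. From one half, obtain estimates $\tilde\mu,\hat p,\hat\pi,\hat\sigma^2,\hat\lambda$ of $\mu,p,\pi,\sigma^2,\lambda$ by any method. None of these involves an unmeasured variable. Let $\hat\beta(x)$ be a measurable minimizer over $\mathcal B$ of
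\[
\int\big[\tilde\mu(z,x)-\Psi\{\hat p(z,x);\beta\}\big]^2\,d\hat\lambda(z\mid x).
\]
Put $\hat H=a^T\hat\beta$, and let $\hat\mu,\hat b,\hat\Psi'$ be $\Psi,\partial_\beta\Psi,\partial_v\Psi$ evaluated at $(\hat p,\hat\beta)$. Form $\hat\rho,\hat\Omega,\hat I,\hat\gamma$ as in \eqref{eq:gamma}, but set $\hat\gamma(\cdot,x)=0$ if $\hat I(x)$ has an eigenvalue below a constant $\iota>0$.

Evaluate \eqref{eq:Gamma} with these estimates on the other half, and then exchange the halves. This gives $\hat\Gamma_1,\dots,\hat\Gamma_n$, and the estimator is
\[
\hat\Delta=\sum_{i=1}^n\hat\Gamma_i\Big/\sum_{i=1}^nR_i .
\]
Write $\|f\|^2=E_1\{f(Z,X)^2\}$, with estimated functions held fixed.

\begin{theorem}\label{thm:est}
Let Assumptions~\ref{a:samp}--\ref{a:reg} hold, and let $\iota$ be small enough, depending only on $\mathcal B$ and $\epsilon$. Suppose that for each half $\hat p,\hat\pi\in[\epsilon,1-\epsilon]$, $\hat\sigma^2\in[\epsilon,\epsilon^{-2}]$ and $d\hat\lambda/d\lambda\in[\epsilon,\epsilon^{-1}]$. Put
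\[
e_1=\|\tilde\mu-\mu\|+\|\hat p-p\|,\qquad e_2=\|\hat\pi-\pi\|+\|d\hat\lambda/d\lambda-1\|,\qquad e_3=\|\hat\sigma^2-\sigma^2\|.
\]
If $e_1+e_2+e_3=o_p(1)$ and $e_1(e_1+e_2)=o_p(n^{-1/2})$, then
\[
n^{1/2}(\hat\Delta-\Delta)=n^{-1/2}\sum_{i=1}^n\varphi(O_i)+o_p(1).
\]
Thus $\hat\Delta$ is asymptotically normal and attains the bound. The bound is estimated consistently by $n\sum_i(\hat\Gamma_i-R_i\hat\Delta)^2/(\sum_iR_i)^2$.
\end{theorem}

\section{Comparison to some existing results}

In the model of Sun and Miao (2022) the curve is a straight line, $\Psi(v)=\omega+Hv$. Two points determine it, and \eqref{eq:id} becomes their Theorem~1. The proof of Theorem~\ref{thm:eff} also applies to the family of lines, for which $b=(1,p)^T$ and $\Psi'=H$. With binary $Z$, the identity $E_1(\gamma b\mid X)=a$ forces
\[
\gamma=\frac{2Z-1}{\lambda(Z\mid X)\{p(1,X)-p(0,X)\}},
\]
and $\varphi$ becomes the influence function of their Theorem~2.

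Other work on heterogeneous samples includes Graham et al.\ (2016), Shu and Tan (2020), Graham et al.\ (2024) and Kasenally et al.\ (2026). Their instrumental variable analyses let the distribution of the instrument differ between samples, but use a linear outcome equation and a shared first stage. Hartwig et al.\ (2026) weaken homogeneity conditions within populations, which is a separate question from comparability between them.

The closest work on unequal first stages is Zhao et al.\ (2019). They identify a constant effect when the exposure equation is additive, and a local effect under monotonicity when the exposure noise has the same law in both samples. Our treatment probabilities are those of a threshold equation $D=1\{\log w(Z,X)>\text{noise}\}$, in which the noise is a logistic mixture that differs between the samples. Neither of their results applies to it. The mixture form and the additional levels are what allow the size of the effect to be recovered.

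With a single sample, Dong et al.\ (2025) and Chen et al.\ (2025) treat non-binary instruments under conditions that make all pairwise Wald ratios equal. Here the ratios differ, and their differences supply the correction. Yao and Yin (2026) dispense with orthogonality by observing proxies. The formula $\Psi(1)-\Psi(0)$ is familiar from marginal treatment effects (Heckman and Vytlacil, 2005), and Brinch et al.\ (2017) extrapolate such curves from a discrete instrument under parametric restrictions. All of these methods use treatment data from the target population.

Several of our ingredients are borrowed. Invariance of odds ratios under case-control sampling is classical (Prentice and Pyke, 1979). Selection without interaction terms appears in Hirano et al.\ (2001), and as factorizable joint shift in Tasche (2022). Assumption~\ref{a:or} has the form of a latent class Rasch model (Lindsay et al., 1991), and Liu et al.\ (2020) use a related odds ratio condition with instruments. Hausman et al.\ (1998) recover a scale factor from the curvature of a link function in a misclassification problem. The dimension count for Theorem~\ref{thm:id}(b) is of the kind used by Sontag (2002), and the weights \eqref{eq:gamma} are a two-sample form of those of Chamberlain (1992).

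\section{Extension to general treatments}

When $r_0=1$, identification extends to any treatment. We condition on $X=x$ and drop it from the notation. Assumptions~\ref{a:samp} and \ref{a:ov} remain in force. Let $p(d\mid z)$ be the auxiliary density of $D$ with respect to a $\sigma$-finite measure $\zeta$, and put $\theta_c(d)=E_1(Y_d\mid C=c)$.

\begin{assumption}[General treatment]\label{a:gen}
In the primary population, $C\in\{1,\dots,r_1\}$ is independent of $Z$. The density of $D$ given $Z=z$ and $C=c$ is proportional to $s_c(d)p(d\mid z)$, where $s_c$ is an unknown positive function. The variables $Y$ and $\theta_C(D)$ are integrable, and $E_1\{Y-\theta_C(D)\mid Z,C\}$ does not depend on $Z$.
\end{assumption}

For binary $D$, under Assumptions~\ref{a:ind} and \ref{a:ex}, the last condition is Assumption~\ref{a:orth}.

Call the first stage \emph{complete of order $m$} if every symmetric function of $(d_1,\dots,d_m)$ that has integral zero against $\prod_ip(d_i\mid z)$, for $\lambda$-almost every $z$, vanishes $\zeta^m$-almost everywhere. This is completeness of the order statistic of $m$ draws (Halmos, 1946; Mattner, 1996). It is a condition on $F$ alone. For binary $D$ it says that $\mathcal S$ has at least $m+1$ points.

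\begin{theorem}\label{thm:gen}
Suppose that Assumption~\ref{a:gen} holds and the first stage is complete of order $2r_1$. Then $E_1(Y_d-Y_{d'})$ is identified for $\zeta^2$-almost every $(d,d')$.
\end{theorem}

\begin{remark}
The condition holds if $p(d\mid z)\propto\exp\{\sum_{j=1}^{2r_1}\vartheta_j(z)d^j\}$ and the support of $\vartheta(Z)$ contains an open ball. Indeed, a symmetric function of $2r_1$ real numbers is a function of their first $2r_1$ power sums. Its integral is then, up to a positive factor, a Laplace transform in $\vartheta$. If the transform is finite and zero on a dense subset of the ball, it vanishes on the ball by convexity and continuity, and the uniqueness theorem applies. For $r_1=1$ this covers a normal treatment whose mean and variance are moved separately by the instruments.

Ordinary completeness is not enough. Let $p(\cdot\mid z)$ be the $N(z,1)$ density, and let $\varepsilon,\varepsilon'$ be standard normal, independent of each other and of $Z$. For any $\xi>0$, set $D=\xi Z+\xi^{1/2}\varepsilon$ and $Y_d=d/\xi-\xi^{-1/2}\varepsilon+\varepsilon'$ in the primary population. Assumption~\ref{a:gen} holds with $s_1(d)=\exp\{(1-1/\xi)d^2/2\}$. The causal slope is $1/\xi$, yet $Y=Z+\varepsilon'$ for every $\xi$.
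\end{remark}

\section{Discussion}

Additional instrument levels can take the place of propensity score equality, and of orthogonality across strata. The information comes from the curvature of $\Psi$. The odds ratio scale is therefore a substantive assumption, and one should expect a large variance when the levels are close together or the strata are many. Theorem~\ref{thm:eff} allows this cost to be computed for a given design.

Three questions remain open. First, when $r_0$ and $r_1$ both exceed one, we show only that the smallest count that suffices in every case lies between $2(r_0+r_1)-1$ and $2r_0r_1+1$. Second, identification holds at null effects, but our inference results require each $\nu_c(x)$ to stay away from zero. Third, $\hat\Delta$ has a second-order remainder, but we do not claim for it the multiple robustness that Sun and Miao obtain in their smaller model. We have not studied finite-sample performance.

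\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. \emph{J. Amer. Statist. Assoc.} 91, 444--455.

Angrist, J. D. and Krueger, A. B. (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. \emph{J. Amer. Statist. Assoc.} 87, 328--336.

Brinch, C. N., Mogstad, M. and Wiswall, M. (2017). Beyond LATE with a discrete instrument. \emph{J. Polit. Econ.} 125, 985--1039.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.

Chen, S., Zhang, P. and Cui, Y. (2025). Identification and debiased learning of causal effects with general instrumental variables. arXiv:2510.20404.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

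Cui, Y. and Tchetgen Tchetgen, E. (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. \emph{J. Amer. Statist. Assoc.} 116, 162--173.

Dong, M., Liu, L., Tang, D., Liu, G., Xu, W. and Wang, L. (2025). Average treatment effect estimation with non-binary instrumental variables. arXiv:2510.14368.

Graham, B. S., Pinto, C. C. X. and Egel, D. (2016). Efficient estimation of data combination models by the method of auxiliary-to-study tilting (AST). \emph{J. Bus. Econom. Statist.} 34, 288--301.

Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.

Hartwig, F. P., Davies, N. M. and Davey Smith, G. (2026). Towards more plausible point-identifying assumptions in two-sample Mendelian randomization. arXiv:2609.30640.

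Hausman, J. A., Abrevaya, J. and Scott-Morton, F. M. (1998). Misclassification of the dependent variable in a discrete-response setting. \emph{J. Econometrics} 87, 239--269.

Heckman, J. J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.

Hirano, K., Imbens, G. W., Ridder, G. and Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. \emph{Econometrica} 69, 1645--1659.

Inoue, A. and Solon, G. (2010). Two-sample instrumental variables estimators. \emph{Rev. Econ. Stat.} 92, 557--561.

Kasenally, F., Guan, R. and Windmeijer, F. (2026). Two-sample IV: efficient estimation, overidentification testing, weak-instrument tests and inference. arXiv:2606.20240.

Lindsay, B., Clogg, C. C. and Grego, J. (1991). Semiparametric estimation in the Rasch model and related exponential response models, including a simple latent class model for item analysis. \emph{J. Amer. Statist. Assoc.} 86, 96--107.

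Liu, Z., Ye, T., Sun, B., Schooling, M. and Tchetgen Tchetgen, E. (2020). On Mendelian randomization mixed-scale treatment effect robust identification (MR MiSTERI) and estimation for causal inference. arXiv:2009.14484.

Mattner, L. (1996). Complete order statistics in parametric models. \emph{Ann. Statist.} 24, 1265--1282.

Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \emph{Biometrika} 66, 403--411.

Shu, H. and Tan, Z. (2020). Improved methods for moment restriction models with data combination and an application to two-sample instrumental variable estimation. \emph{Canad. J. Statist.} 48, 259--284.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 553--583.

Sun, B. and Miao, W. (2022). On semiparametric instrumental variable estimation of average treatment effects through data fusion. \emph{Statist. Sinica} 32, 569--590. arXiv:1810.03353.

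Tasche, D. (2022). Factorizable joint shift in multinomial classification. \emph{Mach. Learn. Knowl. Extr.} 4, 779--802.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{J. R. Stat. Soc. B} 80, 531--550.

Yao, Z. and Yin, G. (2026). Bridging local and population causal effects: a proximal instrumental variable approach. arXiv:2609.22383.

Zhao, Q., Wang, J., Spiller, W., Bowden, J. and Small, D. S. (2019). Two-sample instrumental variable analyses using heterogeneous samples. \emph{Statist. Sci.} 34, 317--333.
\par\endgroup

\bigskip
\begin{center}{\large\bf Appendix}\end{center}

\subsection*{Proof of Lemma \ref{lem:rep}}

Condition on $X=x$ throughout. Since $C$ is then a function of $U$, Assumption~\ref{a:ind} gives $Z\indep C$ and $Z\indep U\mid C$ in the primary population. Hence $E_1\{g(z,U)\mid C=c\}=w(z)/\{w(z)+t_c\}$, and
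\[
E_1(Y\mid Z=z,C=c)=E_1(h_0\mid C=c)+\cov\{g(z,U),h_1\mid C=c,R=1\}+\frac{E_1(h_1\mid C=c)\,w(z)}{w(z)+t_c}.
\]
By Assumption~\ref{a:orth}, the first two terms are free of $z$. Averaging over $C$ gives $\mu(z)=M\{w(z)\}$, with $\nu_c=E_1(h_11\{C=c\})$. Therefore $M(\infty)-M(0)=\sum_c\nu_c=H(x)$.

By Bayes' rule $f_2$ cancels from the auxiliary propensity score. So $p(z)=T\{w(z)\}$, where
\[
T=\frac{A_1}{A_1+A_0},\qquad A_1(w)=\sum_c\frac{\alpha_{1c}\,w}{w+u_c},\qquad A_0(w)=\sum_c\frac{\alpha_{0c}\,u_c}{w+u_c},
\]
and $\alpha_{dc}$ is $f_1(d,c,x)$ times the parent probability of stratum $c$. By Assumption~\ref{a:ov}, this identity also holds for $\lambda$-almost every $z$.

On $(0,\infty)$ the functions $A_1,A_0$ are positive and $A_1'>0>A_0'$, so $T'>0$. Multiply the numerator and denominator of $T$ by $\prod_c(w+u_c)/\sum_c\alpha_{1c}$. This gives monic $P,Q$ of degree $r_0$ with $P(0)=0$ and $Q>0$ on $[0,\infty)$. Finally, multiplying $w$ and all $t_c,u_c$ by one positive constant changes no probability. We choose the constant so that $T(1)=1/2$. Then $\Psi_x=M\circ T^{-1}$ lies in $\mathcal C$ and has the stated properties. \qed

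\subsection*{Proof of Theorem \ref{thm:id}}

\emph{Part (a).} Two mechanisms with the same $F$ have curves that agree on $\mathcal S(x)$ for almost every $x$. So it suffices to prove the following bound of B\'ezout type:
\begin{equation}\label{eq:bez}
\text{distinct curves in }\mathcal C\text{ agree at no more than }2r_0r_1\text{ points of }[0,1].
\end{equation}
Let $\Psi=M\circ T^{-1}$ and $\tilde\Psi=\tilde M\circ\tilde T^{-1}$ be distinct. Let $\mathcal P$ be the set of nonzero polynomials $\Phi(v,y)$ of degree at most $r_1$ in $v$ and at most $r_0$ in $y$. For $\Phi\in\mathcal P$, clearing the denominator $Q^{r_1}B^{r_0}$ shows that $\Phi(T,M)$ is a rational function of $w$ of degree at most $2r_0r_1$. Unless it vanishes identically, it has at most $2r_0r_1$ zeros in $[0,\infty]$. The same is true of $\Phi(\tilde T,\tilde M)$.

Some $\Phi\in\mathcal P$ satisfies $\Phi(T,M)\equiv0$. If $M$ is constant, take $y-M$. Otherwise write $T=P_0/Q_0$ and $M=P_1/Q_1$ in lowest terms, and take the resultant in $w$ of $P_0-vQ_0$ and $P_1-yQ_1$. It has the required degrees and vanishes at $(T(w),M(w))$. It is not the zero polynomial. Indeed, fix $v$ such that $P_0-vQ_0$ has full degree; each of its finitely many roots is a root of $P_1-yQ_1$ for at most one $y$.

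Among all such $\Phi$, choose one of least degree in $y$. That degree is positive because $T$ is not constant. Hence $\partial_y\Phi\in\mathcal P$, and $\partial_y\Phi(T,M)\not\equiv0$ by minimality. There are two cases.

If $\Phi(\tilde T,\tilde M)\not\equiv0$, each point $v$ of agreement gives a zero of this function at $\tilde T^{-1}(v)$, and \eqref{eq:bez} follows.

If $\Phi(\tilde T,\tilde M)\equiv0$, then $\Phi\{v,\Psi(v)\}=\Phi\{v,\tilde\Psi(v)\}=0$ on $[0,1]$. Write
\[
\Phi(v,y)-\Phi(v,\tilde y)=(y-\tilde y)\,\Phi_1(v,y,\tilde y),
\]
where $\Phi_1$ is a polynomial with $\Phi_1(v,y,y)=\partial_y\Phi(v,y)$. By analyticity, $\Psi\ne\tilde\Psi$ on a dense subset of $[0,1]$. By continuity, $\Phi_1\{v,\Psi(v),\tilde\Psi(v)\}=0$ on all of $[0,1]$. Each point $v$ of agreement therefore gives a zero of $\partial_y\Phi(T,M)$ at $T^{-1}(v)$, and \eqref{eq:bez} follows again.

\medskip
\emph{Part (b).} Fix $\Psi\in\mathcal C$, and recall that $k+1=2(r_0+r_1)$. Consider all $(\beta,p_1,\dots,p_{k+1})$ such that $\beta$ indexes a curve in $\mathcal C$ other than $\Psi$, each $p_j\in(0,1)$, and $\Psi(p_j;\beta)=\Psi(p_j)$ for every $j$. This set is semialgebraic by the Tarski--Seidenberg theorem.

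We use two facts (van den Dries, 1998, Chapter~4). A semialgebraic set that projects to $\mathbb R^k$ with finite fibres has dimension at most $k$, and projections do not increase dimension. By \eqref{eq:bez}, the fibres over $\beta$ are finite. So the projection $\mathcal N_\Psi$ onto $(p_1,\dots,p_{k+1})$ has dimension at most $k$ and is Lebesgue null. At a vector outside $\mathcal N_\Psi$, no other curve in $\mathcal C$ agrees with $\Psi$ at every coordinate.

\medskip
\emph{Part (c).} We use Lemma~\ref{lem:reg}(a), whose proof does not rely on this theorem. Enlarge $\mathcal S$ to $k-1$ distinct points $p_1,\dots,p_{k-1}$ of $(0,1)$. Take
\[
T(w)=\frac1{r_0}\sum_c\frac{w}{w+u_c},\qquad\omega=\frac12,\qquad\nu_c=\frac1{4r_1},\qquad t_c=c\,\xi,
\]
where $\xi>0$ and the $u_c>0$ are distinct and scaled so that $T(1)=1/2$. Then $W_T=r_0^{-1}\sum_cu_c\prod_{c'\ne c}(w+u_{c'})^2$, and conditions (i) and (ii) of regularity hold. The roots of $W_M$ are proportional to $\xi$, and $W_T(0)\ne0$. So (iii) holds for all but finitely many $\xi$.

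Put $w_j=T^{-1}(p_j)$. By Lemma~\ref{lem:reg}(a), the directions $\dot\beta$ in which every $\Psi(p_j;\beta)$ has derivative zero form a line. It is spanned by the direction with $J=\prod_j(w-w_j)/(B^2W_T)$. Let $c_T$ be the leading coefficient of $W_T$. Since $k-1$ is even, in this direction
\[
a^T\dot\beta=\frac1{c_T}-\frac{\prod_jw_j}{W_T(0)\prod_ct_c^2},
\]
which vanishes for only one $\xi$. Fix $\xi$ outside these exceptions. The map
\[
\beta\mapsto\big(\Psi(p_1;\beta),\dots,\Psi(p_{k-1};\beta),a^T\beta\big)
\]
then has an invertible derivative. By the inverse function theorem, there are parameters arbitrarily close to ours with the same values $\Psi(p_j;\beta)$ and a different $a^T\beta$.

It remains to realize each nearby parameter by a mechanism. Its polynomial $Q$ still has distinct negative roots $-u_c$. Partial fractions give $T=\sum_c\alpha_cw/(w+u_c)$, with $\alpha_c>0$ by continuity and $\sum_c\alpha_c=T(\infty)=1$. Let $C^*$ have probabilities $\alpha_c$, with no selection. Let $U=C$ be uniform on $\{1,\dots,r_1\}$. In both populations, let $Z$ be uniform on $\mathcal S$ and independent of the strata, and put $w(z)=T^{-1}(z)$.

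Given $C=c$, draw $D$ as in Assumption~\ref{a:or}. Independently of $(Z,D)$, draw Bernoulli variables $Y_0,Y_1$ with means $\omega$ and $\omega+r_1\nu_c$, which are close to $1/2$ and $3/4$. All the assumptions hold, Assumption~\ref{a:orth} because $U=C$. For fixed $q$, the law $F$ depends only on the values $\Psi(z;\beta)$ for $z\in\mathcal S$, whereas $\Delta=a^T\beta$. \qed

\subsection*{Proof of Proposition \ref{prop:form}}

For $r_0=1$ we have $T(w)=w/(1+w)$.

\emph{Part (a).} Here $\Psi_x(v)=\omega+Hv/L(v)$, with $L(v)=v+t_1(1-v)$. Hence $H_{ij}=Ht_1/\{L(p_i)L(p_j)\}$, which settles the case $H=0$. If $H\ne0$, put $f(v,v')=L(v)L(v')/(Ht_1)$. Then $f(p_i,p_j)=1/H_{ij}$ and $f(0,1)=1/H$.

The function $f$ lies in the span of $1$, $v+v'$ and $vv'$. That span also contains the three functions
\[
f_l(v,v')=\frac{(v-p_l)(v'-p_l)}{(p_i-p_l)(p_j-p_l)}.
\]
Each $f_l$ equals one at $(p_i,p_j)$ and zero at the other two pairs. So they form a basis, and $f=\sum_lf_l/H_{ij}$. Evaluating at $(0,1)$ gives \eqref{eq:three}. Likewise $\sum_lf_l=1$, so the weights sum to one.

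\emph{Part (b).} Put $\gamma_j=2\prod_{i\ne j}(w_j+w_i)/(w_j-w_i)$. Comparing the residues at $t=-w_j$ and the limits at infinity gives
\[
\prod_j\frac{t-w_j}{t+w_j}=1-\sum_j\frac{\gamma_jw_j}{w_j+t}.
\]
Setting $t=0$ shows that $\sum_j\gamma_j=0$, because $K$ is even. By \eqref{eq:MT},
\[
\sum_j\gamma_j\mu_j=H(x)-\sum_c\nu_c\prod_j\Big(1-\frac{2w_j}{w_j+t_c}\Big).
\]
Each factor has modulus at most $1-2\eta$, and $\sum_c|\nu_c|\le E_1(|h_1|\mid X=x)$. \qed

\subsection*{Proof of Proposition \ref{prop:bin}}

Let $\tau_z$ be the primary propensity scores. Put $\delta=\tau_1-\tau_0$ and $s=\min(\tau_0+\tau_1,2-\tau_0-\tau_1)\in(0,1]$. Lemma~\ref{lem:rep} gives $\mu(1)-\mu(0)=\Delta\delta$. The pair $(\tau_0,\tau_1)$ has odds ratio $\psi$ if and only if
\[
\kappa=\frac{\delta}{\tau_1(1-\tau_0)+\tau_0(1-\tau_1)},\qquad\text{that is,}\qquad\kappa\delta^2-2\delta+\kappa s(2-s)=0.
\]
The larger root exceeds one, so $\delta=\delta(s)$.

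For any event $A$, Assumptions~\ref{a:ind} and \ref{a:ex} give, in the primary population,
\begin{align*}
&\pr(Y\in A\mid Z=1)-\pr(Y\in A\mid Z=0)\\
&\qquad=E_1\big[\{g(1,U)-g(0,U)\}\{\pr(Y_1\in A\mid U)-\pr(Y_0\in A\mid U)\}\big].
\end{align*}
Thus $V\le E_1|g(1,U)-g(0,U)|\le s$.

Conversely, take $s\in(V,1]$ and $\delta=\delta(s)$. The quadratic above is positive at $0$ and negative at $s$, so $0<\delta<s$. Put $m=\max(V,\delta)<s$. Let $L_z$ be the primary law of $Y$ given $Z=z$, and define the probability laws
\[
G=\frac{L_0\wedge L_1}{1-V},\qquad G_z=\frac{L_z-(1-m)G}{m}.
\]
Independently of $Z$, draw a compliance type and potential outcomes as follows, where $y$ is a constant to be chosen.
\begin{center}
\begin{tabular}{lll}
Type & Probability & Potential outcomes\\\hline
complier & $(m+\delta)/2$ & $Y_0\sim G_0$, $Y_1\sim G_1$\\
defier & $(m-\delta)/2$ & $Y_0\sim G_1$, $Y_1\sim G_0$\\
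always-taker & $(s-m)/2$ & $Y_0=y$, $Y_1\sim G$\\
never-taker & $1-(s+m)/2$ & $Y_0=Y_1\sim G$
\end{tabular}
\end{center}
Let $U$ consist of the type and $(Y_0,Y_1)$. Then Assumptions~\ref{a:ind} and \ref{a:ex} hold, and $Y$ has law $L_z$ given $Z=z$. The propensity scores $(s\mp\delta)/2$ have odds ratio $\psi$, which gives Assumptions~\ref{a:or} and \ref{a:aux}.

Always-takers have positive probability, so we can choose $y$ to make $\Delta=\{\mu(1)-\mu(0)\}/\delta$. Then $\cov\{g(1,U)-g(0,U),h_1\}=\mu(1)-\mu(0)-\delta\Delta=0$, which is Assumption~\ref{a:orth}. \qed

\subsection*{Proof of Lemma \ref{lem:reg}}

\emph{Part (a).} A dot denotes the derivative in direction $\dot\beta$. We have
\[
\dot M=\dot\omega+\sum_c\frac{\dot\nu_cw}{w+t_c}-\sum_c\frac{\nu_c\dot t_cw}{(w+t_c)^2}=\frac{N_1}{B^2},\qquad\dot T=\frac{Q\dot P-P\dot Q}{Q^2}=\frac{N_0}{Q^2}.
\]
Here $\deg N_1\le2r_1$. Also $\deg N_0\le2r_0-1$, because $\dot P$ and $\dot Q$ have degree below $r_0$. Since $T(0)$ and $T(1)$ are fixed, $N_0(0)=N_0(1)=0$. Differentiating $\Psi\circ T=M$ gives
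\[
J=\dot M-\frac{M'}{T'}\dot T=\frac{W_TN_1-W_MN_0}{B^2W_T}.
\]
The numerator has degree at most $k-1$, and the denominator has degree exactly $k-1$. The term $W_MN_0$ vanishes at zero and has degree at most $k-2$. Hence $J(\infty)-J(0)=\dot M(\infty)-\dot M(0)=a^T\dot\beta$.

Suppose that $J\equiv0$. By (iii), $W_T$ divides $N_0$. As $W_T$ is nonzero at $0$ and $1$, the polynomial $w(w-1)W_T$ of degree $2r_0$ divides $N_0$. So $N_0=0$, and then $N_1=0$. Since $P$ and $Q$ are coprime, $N_0=0$ implies that $Q$ divides $\dot Q$, so $\dot Q=\dot P=0$. In $\dot M\equiv0$, the double poles give $\dot t_c=0$, the simple poles give $\dot\nu_c=0$, and then $\dot\omega=0$. The map is therefore injective between spaces of dimension $k$, and so bijective.

\emph{Part (b).} Let two regular parameters, with functions $(T,M)$ and $(\tilde T,\tilde M)$, give the same curve. L\"uroth's theorem states that every subfield of $\mathbb C(w)$ properly containing $\mathbb C$ is generated by one rational function. So $\mathbb C(\tilde T,\tilde M)=\mathbb C(f)$ for some rational $f$.

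Suppose that $\deg f\ge2$. By the Riemann--Hurwitz formula, $f$ has at least two distinct critical points on the sphere, and hence a finite one. At that point neither $\tilde T$ nor $\tilde M$ is locally injective. Both functions are in lowest terms over $\tilde Q$ and $\tilde B$, by (i) and (ii), so the point is a common root of $W_{\tilde T}$ and $W_{\tilde M}$. This contradicts (iii). Thus $\deg f=1$, and $w$ is a rational function of $(\tilde T(w),\tilde M(w))$.

Put $\phi=\tilde T^{-1}\circ T$ on $[0,\infty]$. Then $\tilde T\circ\phi=T$ and $\tilde M\circ\phi=M$, so $\phi$ is a rational function of $(T,M)$ and hence of $w$. Both $T$ and $\tilde T$ have degree $r_0$, so $\phi$ has degree one. It fixes $0$, $1$ and $\infty$, so it is the identity. Thus $T=\tilde T$ and $M=\tilde M$, and the parameters coincide by (i) and (ii). \qed

\subsection*{Proof of Lemma \ref{lem:stab}}

Put $K=2r_0r_1+1$, and note that $K-k=2(r_0-1)(r_1-1)\ge0$. Let $\mathcal K$ be the compact set of vectors in $[\epsilon,1-\epsilon]^K$ whose coordinates are at least $\epsilon$ apart. By Lemma~\ref{lem:reg}(a), for $\dot\beta\ne0$ the function $\dot\beta^T\partial_\beta\Psi(\cdot\,;\beta)$ has at most $k-1$ zeros in $(0,1)$. By compactness there is a $c>0$ such that
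\begin{equation}\label{eq:loc}
\max_j|\dot\beta^T\partial_\beta\Psi(p_j;\beta)|\ge c|\dot\beta|\qquad\text{on }\mathcal K\times\mathcal B.
\end{equation}
We claim that, after decreasing $c$,
\begin{equation}\label{eq:glob}
\max_j|\Psi(p_j;\tilde\beta)-\Psi(p_j;\beta)|\ge c|\tilde\beta-\beta|\qquad\text{on }\mathcal K\times\mathcal B^2.
\end{equation}
If not, take a sequence along which the left side divided by $|\tilde\beta-\beta|$ tends to zero. Pass to a subsequence along which the points, both parameters and $(\tilde\beta-\beta)/|\tilde\beta-\beta|$ converge. If the limiting parameters differ, their curves are distinct by Lemma~\ref{lem:reg}(b) and agree at $K$ points, contrary to \eqref{eq:bez}. If they coincide, the limiting direction violates \eqref{eq:loc}. This proves the claim.

Now square \eqref{eq:loc} and \eqref{eq:glob}, and bound each maximum by a sum. Integrate each $p_j$ against the law of $p(Z,x)$ conditional on the $j$th interval of Assumption~\ref{a:reg}(iii). This gives the lemma with $c_0=c\,\epsilon^{1/2}$. \qed

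\subsection*{Proof of Theorem \ref{thm:eff}}

We use the identity $E\{(1-R)\rho f(Z,X)\}=qE_1\{f(Z,X)\}$. As regular submodels we take paths $F_\eta\in\mathcal M$ with $dF_\eta/dF=1+\eta\ell+o(\eta)$ uniformly, for a bounded score $\ell$. Along such a path, uniformly in $(z,x)$,
\begin{align*}
\mu_\eta-\mu&=\eta E\{(Y-\mu)\ell\mid z,x,R=1\}+o(\eta),\\
p_\eta-p&=\eta E\{(D-p)\ell\mid z,x,R=0\}+o(\eta).
\end{align*}
Since $\mu_\eta=\Psi(p_\eta;\beta_\eta)$, we get $\|\Psi(p;\beta_\eta)-\Psi(p;\beta)\|_x=O(\eta)$. Lemma~\ref{lem:stab} then gives $\beta_\eta-\beta=O(\eta)$ uniformly in $x$. By Taylor expansion,
\[
b^T(\beta_\eta-\beta)=(\mu_\eta-\mu)-\Psi'\,(p_\eta-p)+O(\eta^2).
\]
Multiply by $\gamma$ and use $E_1(\gamma b\mid X)=a$. This gives
\[
H_\eta(X)-H(X)=E_1\big[\gamma\{(\mu_\eta-\mu)-\Psi'\,(p_\eta-p)\}\mid X\big]+O(\eta^2).
\]
The change in the primary law of $X$ adds $\eta E_1\{(H-\Delta)\ell\}+o(\eta)$ to $\Delta_\eta$. Combining the terms gives $d\Delta_\eta/d\eta|_{\eta=0}=E(\varphi\ell)$. Also $E(\varphi)=0$. So $\varphi$ is a gradient.

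To show that it is the efficient one, we construct a submodel with score $\varphi$. Put
\[
\beta_\eta=\beta+\frac\eta qI^{-1}a,\qquad p_\eta=p-\frac\eta q\gamma\rho\,\Psi'\,p(1-p),\qquad\mu_\eta=\Psi(p_\eta;\beta_\eta).
\]
Let $D$ have conditional mean $p_\eta$ in the auxiliary population. Multiply the conditional density of $Y$ by $1+(\mu_\eta-\mu)(Y-\mu)/\sigma^2$, which changes its mean to $\mu_\eta$. Multiply the primary density of $X$ by $1+\eta(H-\Delta)/q$, and keep the other factors of $F$ fixed. For small $\eta$, Assumption~\ref{a:reg} ensures that this is a law in $\mathcal M$. At $\eta=0$,
\[
\frac{d\mu_\eta}{d\eta}=\frac{\gamma\Omega-\gamma\rho\,\Psi'^2p(1-p)}q=\frac{\gamma\sigma^2}q.
\]
The three factors therefore have scores $-(1-R)\gamma\rho\Psi'\,(D-p)/q$, $R\gamma(Y-\mu)/q$ and $R(H-\Delta)/q$. Their sum is $\varphi$.

These three terms are uncorrelated, so $E(\varphi^2)=q^{-1}E_1\{\gamma^2\Omega+(H-\Delta)^2\}$. Finally, $E_1(\gamma^2\Omega\mid X)=a^TI^{-1}a$. \qed

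\subsection*{Proof of Theorem \ref{thm:est}}

Condition on the training half. Let $e_j(x)$ be $e_j$ with $\|\cdot\|_x$ in place of $\|\cdot\|$. All implied constants depend only on $\mathcal B$ and $\epsilon$.

\emph{Step 1: the fitted parameter.} The true $\beta(x)$ is a candidate in the minimization, and $\hat\lambda$ and $\lambda$ define equivalent norms. Hence $\|\tilde\mu-\Psi(\hat p;\hat\beta)\|_x\lesssim e_1(x)$. Since $\Psi$ is Lipschitz on $[\epsilon,1-\epsilon]\times\mathcal B$, it follows that $\|\Psi(p;\hat\beta)-\Psi(p;\beta)\|_x\lesssim e_1(x)$. By Lemma~\ref{lem:stab},
\[
|\hat\beta(x)-\beta(x)|\lesssim e_1(x),\qquad\text{and so}\qquad\|\hat b-b\|_x\lesssim e_1(x).
\]

\emph{Step 2: truncation.} For a unit vector $\dot\beta$ we have $\dot\beta^T\hat I\dot\beta\gtrsim\|\dot\beta^T\hat b\|_x^2$, and $\|\dot\beta^T\hat b\|_x\ge c_0-O\{e_1(x)\}$. So for small enough $\iota$, truncation at $x$ implies $e_1(x)\gtrsim1$. Moreover, $\hat\gamma$ is bounded everywhere.

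\emph{Step 3: bias.} For a new observation, $E(\hat\Gamma)/q-\Delta=E_1\{\mathcal R(X)\}$, where
\[
\mathcal R(x)=a^T(\hat\beta-\beta)+\int\hat\gamma\Big\{\mu-\hat\mu-\frac{\hat\rho}\rho\hat\Psi'\,(p-\hat p)\Big\}\,d\lambda.
\]
At a truncated $x$, $|\mathcal R(x)|\lesssim e_1(x)\lesssim e_1(x)^2$.

At any other $x$, $\int\hat\gamma\hat b\,d\hat\lambda=a$. Because $\Psi$ is smooth on a neighbourhood of the compact set $[\epsilon,1-\epsilon]\times\mathcal B$,
\[
\mu-\hat\mu=\hat b^T(\beta-\hat\beta)+\hat\Psi'\,(p-\hat p)+O(|\hat\beta-\beta|^2+|\hat p-p|^2).
\]
Therefore
\[
\mathcal R(x)=(\beta-\hat\beta)^T\int\hat\gamma\hat b\,d(\lambda-\hat\lambda)+\int\hat\gamma\hat\Psi'\Big(1-\frac{\hat\rho}\rho\Big)(p-\hat p)\,d\lambda+O\{e_1(x)^2\}.
\]
In both cases $|\mathcal R(x)|\lesssim e_1(x)\{e_1(x)+e_2(x)\}$. By the Cauchy--Schwarz inequality, $E(\hat\Gamma-\Gamma)=O\{e_1(e_1+e_2)\}=o_p(n^{-1/2})$.

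\emph{Step 4: variance.} We have $|\hat I(x)-I(x)|\lesssim e_1(x)+e_2(x)+e_3(x)$. The same bound holds for $\|\hat\gamma-\gamma\|_x$. At untruncated points this is because $\hat I^{-1}$ and $I^{-1}$ are bounded, and at truncated points it follows from Step~2. All factors in $\hat\Gamma$ are bounded, and the two laws of $(Z,X)$ have a bounded density ratio. Hence $E\{(\hat\Gamma-\Gamma)^2\}=o_p(1)$.

Applying Chebyshev's inequality conditionally on each training half gives $n^{-1}\sum_i(\hat\Gamma_i-\Gamma_i)=o_p(n^{-1/2})$. With $\hat q=n^{-1}\sum_iR_i$,
\[
\hat\Delta-\Delta=\frac1{n\hat q}\sum_i(\hat\Gamma_i-R_i\Delta)=\frac q{n\hat q}\sum_i\varphi(O_i)+o_p(n^{-1/2}).
\]
Since $\hat q\to q$ in probability, the expansion follows. Step~4 and the law of large numbers give consistency of the variance estimator. \qed

\subsection*{Proof of Theorem \ref{thm:gen}}

Put $m_c(d)=\pr(C=c\mid R=1)\,[\theta_c(d)+E_1\{Y-\theta_c(D)\mid C=c\}]$. For an empty stratum, put $m_c=0$ and $s_c=1$. Then $\sum_cm_c(d)$ equals $E_1(Y_d)$ up to an additive constant. By Assumption~\ref{a:gen},
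\[
\mu(z)=\sum_{c=1}^{r_1}\frac{\int m_cs_c\,p(\cdot\mid z)\,d\zeta}{\int s_c\,p(\cdot\mid z)\,d\zeta},
\]
and the integrals converge absolutely for almost every $z$.

Take a second mechanism with the same $F$. Number its strata $r_1+1,\dots,2r_1$, and reverse the signs of its functions $m_c$. The $2r_1$ ratios then sum to zero, and we must show that $\sum_{c=1}^{2r_1}m_c=0$ almost everywhere. Multiplying by the product of the denominators shows that
\[
\Lambda(d_1,\dots,d_{2r_1})=\Big\{\sum_{c=1}^{2r_1}m_c(d_c)\Big\}\prod_{c=1}^{2r_1}s_c(d_c)
\]
has integral zero against $\prod_cp(d_c\mid z)$ for almost every $z$. So does its symmetrization, which therefore vanishes almost everywhere by completeness.

Fix $\eta>0$. Partition the treatment space into countably many sets $A$ of finite measure, on each of which every $s_c$ is bounded and every $m_c$ varies by at most $\eta$. The function $\Lambda$ and its symmetrization have the same integral over $A^{2r_1}$, so that integral is zero. If $\zeta(A)>0$, this gives
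\[
\sum_{c=1}^{2r_1}\frac{\int_Am_cs_c\,d\zeta}{\int_As_c\,d\zeta}=0.
\]
Hence $|\sum_cm_c(d)|\le2r_1\eta$ for all $d\in A$. Letting $\eta\to0$ along a sequence completes the proof. \qed

\end{document}
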